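\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Balls, Shells and Random Distances]{The Variance of Random Distances:\\ Balls up to Dimension Four, Shells Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
While bounding the mean field energy of t-SNE from below, Zhang and Steinerberger asked which set of given volume in $\R^d$ minimizes the variance of the distance between two independent uniform points, and whether it is the ball. We answer this in every dimension. The minimizer is unique up to rigid motions and null sets: it is the ball for $d\le 4$ and a spherical shell for $d\ge 5$. As $d\to\infty$, the cavity takes up a fraction $0.076\ldots$ of the outer ball. The sharp inequality has a quadratic remainder, and among convex bodies the ball is optimal in all dimensions. We also show that, among planar densities bounded by $1/(\pi R^2)$, the uniform disk minimizes the t-SNE mean field energy for all sufficiently small $R$ and fails to do so for all sufficiently large $R$.
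\end{abstract}
\maketitle

\section{Introduction}
t-SNE draws a data set in the plane by minimizing an energy. If the data have no structure, the energy favors pictures in which all pairwise distances are about equal. Zhang \& Steinerberger \cite{zs} make this precise by fixing a configuration and averaging its energy over random graphs. To leading order, and after normalization, they obtain
$$ I(\mu)=\log \E\,\frac{1}{1+\|X-Y\|^2}+\E\log\left(1+\|X-Y\|^2\right),$$
where $X,Y$ are independent samples from the distribution $\mu$ of the points. Their shrinkage lemma bounds $I(\mu)$ from below by showing that $\|X-Y\|$ has to fluctuate. This leads them to what they call \emph{a curious problem} \cite[\S 4.3]{zs}. If $X,Y$ are uniform in $\Omega\subset\R^d$, does
\begin{equation}\label{question}
\Var\|X-Y\|\ \ge\ c_d\,|\Omega|^{2/d}
\end{equation}
hold, which shape is optimal, and is it the ball? We find the optimal shape and the best constant for every $d$. The answer changes between $d=4$ and $d=5$.\\

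\textbf{Existing results.}
The ball minimizes the \emph{mean} distance at fixed volume (Blaschke \cite{blaschke}, Pfiefer \cite{pfiefer}); see \cite{bgtz} for sharp bounds in terms of the mean width. It minimizes the mean squared distance as well, so rearrangement does not decide the variance.

The closest earlier work is by Buja, Logan, Reeds \& Shepp \cite{blrs} and arose from multidimensional scaling. They maximize $\E\|X-Y\|$ over all distributions with a given second moment. The optimum is uniform on an interval for $d=1$ (Plackett \cite{plackett}), has a density proportional to $(1-\|x\|^2)^{-1/2}$ for $d=2$, and is uniform on a sphere for $d\ge3$. This implies \eqref{question} with some positive constant. That constant is sharp only for $d=1$, because the other optimizers have no bounded density.

For a \emph{fixed} attractive-repulsive kernel, minimization under a density bound was studied by Burchard, Choksi \& Topaloglu \cite{bct} and Frank \& Lieb \cite{fl}. Lopes \cite{lopes} derived radial symmetry from convexity, and balls and annuli occur as minimizers in work of Carazzato, Pratelli \& Topaloglu \cite{cpt}. Without the density bound, spheres are minimizers for a range of kernels \cite{dlm,fm}. In \eqref{question} the kernel is $(\|x-y\|-m)^2$, where the mean distance $m$ depends on the unknown set. Convexity for each fixed $m$ therefore neither gives uniqueness nor rules out a better competitor with a different $m$. We know of no earlier determination of the optimal set in \eqref{question} for any $d\ge2$.\\

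\textbf{Outline of the paper.} There are three results, all stated in \S 2.
\begin{enumerate}
\item \textbf{Balls and Shells.} We prove the sharp form of \eqref{question}, with uniqueness and stability, in \S 3.
\item \textbf{Convex Bodies.} Among convex bodies the ball is optimal in every dimension. This is proved in \S 4.1.
\item \textbf{Sharp Shrinkage.} We find the exact minimum of $I(\mu)$ under a density bound at small scales, and show that the minimizing shape does not persist at large scales (\S 4.2 and \S 4.3).
\end{enumerate}

\section{Sharp Lower Bounds}
\subsection{Balls and Shells.}
For a probability measure $\mu$ on $\R^d$ and independent $X,Y\sim\mu$, write
$$D=\|X-Y\|,\qquad m(\mu)=\E D,\qquad V(\mu)=\Var D.$$
We set $V(\mu)=\infty$ if $\mu$ has infinite second moment. Let $B$ be the unit ball. We call $\mu$ \emph{admissible} if it has a density bounded by $1/|B|$. For $v\ge0$, let $\mu_v$ be the uniform distribution on
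$$A_v=\left\{x\in\R^d:\ v\le\|x\|^d\le v+1\right\}.$$
All these sets have volume $|B|$, and $A_0=B$. Throughout, $\mathbf e$ is a unit vector.

\begin{thm}\label{main}
For every $d\ge1$ there are $v_d\ge0$ and $\kappa_d>0$ such that every admissible $\mu$ with mean zero satisfies
\begin{equation}\label{stable}
V(\mu)\ \ge\ V(\mu_{v_d})+\kappa_d\,\mu\left(\R^d\setminus A_{v_d}\right)^2 .
\end{equation}
We have $v_d=0$ for $d\le4$. For $d\ge5$ we have $v_d>0$, and $v_d$ is the only positive zero of
\begin{equation}\label{H}
H(v)=b^2-a^2-2m(\mu_v)\,\E\big(\|b\mathbf e-Y\|-\|a\mathbf e-Y\|\big),
\end{equation}
where $a=v^{1/d}$, $b=(v+1)^{1/d}$ and $Y\sim\mu_v$. As $d\to\infty$, the number $v_d$ converges to the unique positive solution $v_\infty=0.082\ldots$ of
$$(2v+1)\log\left(1+\frac1v\right)=3,$$
and $c_d:=V(\mu_{v_d})\,|B|^{-2/d}$ converges to $1/(4\pi e)$.
\end{thm}

By scaling, \eqref{question} holds with this $c_d$ for every measurable $\Omega$ of finite positive volume. Equality holds exactly when $\Omega$ is a translated and dilated copy of $A_{v_d}$, up to a null set. For example,
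$$c_1=\frac1{18},\qquad c_2=\frac1\pi\left(1-\frac{128^2}{45^2\pi^2}\right),\qquad c_3=\frac{174}{1225}\left(\frac{3}{4\pi}\right)^{2/3}.$$
The cavity occupies a fraction $v_d/(v_d+1)\to0.076\ldots$ of the outer ball.

For $d\ge2$ the exponent $2$ in \eqref{stable} cannot be lowered. Indeed, applying the matrix $\mbox{diag}(e^t,e^{-t},1,\dots,1)$ to $A_{v_d}$ moves a volume $\gtrsim|t|$ out of it, while the variance is a smooth even function of $t$.

\begin{quote}
\textbf{Main Idea.} Describe a radial distribution by its \emph{squared radius}, regarded as a function on a probability space. For $d\ge3$ the mean distance is a concave function of this profile. Together with homogeneity, this gives a linear lower bound for the variance at every shell, and it follows that a stationary shell is the global minimizer.
\end{quote}

Looking for convexity along a nonlinear interpolation of measures goes back to McCann \cite{mccann}; see \cite{dyy} for another such interpolation of radial densities. Convexity properties of the potential of a single sphere are used in \cite{fm}.

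\subsection{Convex Bodies.}
The cavity is essential: no convex body beats the ball, even in a scale-invariant sense.

\begin{thm}\label{convex}
Among uniform distributions on convex bodies in $\R^d$, $d\ge1$, the ratio $\Var D/\E D^2$ is minimized by balls and only by balls. In particular, the ball is the unique minimizer of $\Var D$ among convex bodies of given volume.
\end{thm}

The proof is short. It applies the inequality of \cite{blrs} in dimension $d+2$.

\subsection{Sharp Shrinkage.}
The lemma in \cite[\S4.3]{zs} states that $I(\mu)\ge c\,r^4/(1+r^2)^4$, where $r$ is the side length of the smallest square of mass at least $1/200$ and $c$ is unspecified. If we measure spread by a density bound instead, the best possible estimate at small scales is the following.

\begin{thm}\label{tsne}
Let $\delta_R$ be the uniform distribution on a disk of radius $R$. There is $R_0>0$ such that, for $0<R\le R_0$, every probability measure $\mu$ on $\R^2$ with density at most $1/(\pi R^2)$ satisfies
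$$I(\mu)\ \ge\ I(\delta_R)=\frac{R^4}{3}+\mathcal O(R^6),$$
with equality only for translates of $\delta_R$. For all sufficiently large $R$, some $\mu$ obeying the same density bound has $I(\mu)<I(\delta_R)$.
\end{thm}

This is a statement about the averaged functional $I$, and not about the optimal embedding of an individual graph. Our proof gives no explicit value of $R_0$.

\subsection{Open Problems.}
\begin{enumerate}
\item \textbf{Other powers.} For $\Var(D^2)$, the Cauchy-Schwarz deficit of \cite{zs}, the last dimension in which the ball is optimal is $6$ (see the Remark in \S 3.5). What is it for $\Var(D^p)$ with general $p>0$?
\item \textbf{The critical scale.} Do the radii $R$ for which the disk is optimal in Theorem \ref{tsne} form an interval, and where does it end?
\item \textbf{Stability.} How does the best $\kappa_d$ depend on $d$?
\end{enumerate}

\section{Balls and Shells: Proof of Theorem \ref{main}}
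In \S 3.1 we reduce to radial measures. For $d\ge3$, \S 3.2 replaces the variance by a linear functional, \S 3.3 minimizes that functional, and \S 3.4 and \S 3.5 identify the optimal shell. Dimensions one and two are treated in \S 3.6, and the limit $d\to\infty$ in \S 3.7. We may assume that all measures in this section have finite second moment. The letters $\theta,\theta'$ denote independent uniform points on the unit sphere.

\subsection{Averaging over Rotations.}
We use a classical fact. If $\nu$ is a finite signed measure with total mass zero and finite first moment, then
\begin{equation}\label{negative}
\iint\|x-y\|\,d\nu(x)\,d\nu(y)=-C_d\int_{\R^d}\frac{|\widehat\nu(\xi)|^2}{\|\xi\|^{d+1}}\,d\xi\ \le\ 0,
\end{equation}
with equality only for $\nu=0$.

Let $\mu$ have mean zero, and let $\bar\mu$ be the law of $\|X\|\theta$, with $\theta$ independent of $X$. Both measures have $\E D^2=2\E\|X\|^2$. Since $x\mapsto\int\|x-y\|\,d\bar\mu(y)$ is radial, $\iint\|x-y\|\,d\mu\,d\bar\mu=m(\bar\mu)$. Applying \eqref{negative} to $\mu-\bar\mu$ gives, as in \cite{blrs},
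\begin{equation}\label{average}
m(\mu)\le m(\bar\mu)\quad\mbox{and}\quad V(\mu)\ge V(\bar\mu),\qquad\mbox{with equality only if }\mu=\bar\mu.
\end{equation}

A \emph{profile} is a nonnegative function $S\in L^1(0,1)$. It describes the law of $\sqrt{S(U)}\,\theta$, where $U$ is uniform on $(0,1)$ and independent of $\theta$. Put
$$K(s,t)=\E\big\|\sqrt s\,\theta-\sqrt t\,\theta'\big\|,\qquad M(S)=\int_0^1\!\!\int_0^1K(S(u),S(u'))\,du\,du'.$$
The radial measure with profile $S$ has mean distance $M(S)$ and distance variance $2\int S-M(S)^2$. The shell $\mu_v$ has the profile $S_v(u)=(v+u)^{2/d}$.

\subsection{Concavity in the Squared Radius.}
From here until the end of \S 3.5, let $d\ge3$. For a radial function $f(x)=k(\|x\|^2)$, the divergence theorem gives
\begin{equation}\label{div}
k'(s)=\frac1{2d}\cdot\left(\mbox{average of }\Delta f\mbox{ over the ball }\|x\|\le\sqrt s\right).
\end{equation}
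The kernel $K$ is $C^1$ on $(0,\infty)^2$ by dominated convergence. For $k=K(\cdot,t)$ we have $\Delta f(x)=(d-1)\,\E\|x-\sqrt t\,\theta'\|^{-1}$, which is superharmonic because $d\ge3$. Averages of a superharmonic function over concentric balls do not increase with the radius. Hence
\begin{equation}\label{Ks}
\partial_sK(s,t)\mbox{ is nonincreasing in }s,\qquad 0<\partial_sK(s,t)\le t^{-1/2}.
\end{equation}

\begin{lemma}\label{concave}
The functional $M$ is concave on the cone of profiles.
\end{lemma}
\begin{proof}
Let $F(x)=\sqrt{\varepsilon^2+\|x\|^2}$, and define $K_\varepsilon$ and $M_\varepsilon$ with $F$ in place of the norm. Then $K_\varepsilon$ is smooth on $(0,\infty)^2$ and $|M_\varepsilon-M|\le\varepsilon$. The identity $\Delta F^\alpha=\alpha(d+\alpha-2)F^{\alpha-2}-\alpha(\alpha-2)\varepsilon^2F^{\alpha-4}$ gives
$$\Delta^2F=-(d-1)(d-3)F^{-3}-6(d-3)\varepsilon^2F^{-5}-15\varepsilon^4F^{-7}\le0 .$$
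So $\Delta F$ is superharmonic, and \eqref{div} yields $\partial_s^2K_\varepsilon\le0$.

Next, we have
$$F(x)=\frac1{2\sqrt\pi}\int_0^\infty\left(1-e^{-\tau\varepsilon^2}e^{-\tau\|x\|^2}\right)\tau^{-3/2}\,d\tau,$$
and Gaussian kernels are positive definite. Therefore $\sum_{i,j}a_ia_jK_\varepsilon(s_i,s_j)\le0$ whenever $\sum_i a_i=0$. Place the weights $h_i/\delta$ and $-h_i/\delta$ at the points $s_i+\delta$ and $s_i$, and let $\delta\to0$. This gives
$$\sum_{i,j}h_ih_j\,\partial_s\partial_tK_\varepsilon(s_i,s_j)\le0\qquad\mbox{for all real }h_i.$$

Consider a segment $S+\lambda h$ joining two strictly positive simple functions. The second derivative of $M_\varepsilon$ along it is
$$2\iint\partial_s^2K_\varepsilon\cdot h(u)^2\,du\,du'+2\iint\partial_s\partial_tK_\varepsilon\cdot h(u)h(u')\,du\,du',$$
and both terms are nonpositive. Letting $\varepsilon\to0$ shows that $M$ is concave on such segments. The general case follows by density, since $|M(S)-M(T)|\le2\|S-T\|_{L^1}^{1/2}$.
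\end{proof}

\begin{lemma}\label{tangent}
Let $S_*$ be one of the profiles $S_v$, or the constant $1$, and put
$$P(u)=\int_0^1\partial_sK(S_*(u),S_*(u'))\,du'.$$
Then every profile $S$ satisfies $M(S)^2\le4M(S_*)\int PS$, with equality for $S=S_*$.
\end{lemma}
\begin{proof}
The function $S_*^{-1/2}$ is integrable, so $P$ is bounded by \eqref{Ks}. For $0\le\lambda\le1/2$ we have $S_*+\lambda(S-S_*)\ge S_*/2$. By \eqref{Ks} we may thus differentiate under the integral, and the derivative of $M$ at $S_*$ in the direction $S-S_*$ is $2\int P(S-S_*)$. Since $M(\lambda S)=\sqrt\lambda\,M(S)$, the choice $S=2S_*$ shows that $4\int PS_*=M(S_*)$. This proves the equality. Lemma \ref{concave} now gives
$$M(S)\le\frac12M(S_*)+2\int PS .$$
Replacing $S$ by $\lambda^2S$, we obtain $M(S)\le M(S_*)/(2\lambda)+2\lambda\int PS$ for all $\lambda>0$. It remains to optimize in $\lambda$.
\end{proof}

For $S_*=1$ the function $P$ is constant, and we recover the inequality of \cite{blrs} for radial measures:
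\begin{equation}\label{sphere}
M(S)^2\le M(1)^2\int S,\qquad\mbox{where }M(1)=\E\|\theta-\theta'\|<\sqrt2 .
\end{equation}
For $S_*=S_v$, set $\psi_v=1-2M(S_v)P$. Lemma \ref{tangent} then says that
\begin{equation}\label{linear}
2\int S-M(S)^2\ \ge\ 2\int\psi_vS\ =\ V(\mu_v)+2\int\psi_v\,(S-S_v).
\end{equation}
By \eqref{Ks}, $\psi_v$ is nondecreasing and extends continuously to $[0,1]$. Moreover $\psi_v(1)>0$, because $2\int\psi_vS_v=V(\mu_v)>0$.

\subsection{A Linear Problem.}
If $\mu$ is admissible, then $\|X\|^d$ has a density bounded by $1$. Its quantile function therefore has the form $u+w(u)$, with $w\ge0$ nondecreasing. Thus $\bar\mu$ has the profile $S(u)=(u+w(u))^{2/d}$. Shells correspond to constant $w$.

\begin{lemma}\label{onedim}
Let $v\ge0$, and let $\psi$ be continuous and nondecreasing on $[0,1]$ with $\psi(1)>0$. Put
$$H=\frac2d\int_0^1\psi(u)(v+u)^{2/d-1}\,du .$$
Suppose that $H=0$, or that $v=0$ and $H\ge0$. Then there is $c>0$ such that every profile $S(u)=(u+w(u))^{2/d}$ with $w\ge0$ nondecreasing satisfies
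$$\int\psi\,(S-S_v)\ge c\,\eta^2,\qquad\mbox{where }\ \eta=\big|\{u:\ u+w(u)\notin[v,v+1]\}\big| .$$
\end{lemma}
\begin{proof}
Below, $c$ denotes positive constants depending only on $d,v,\psi$. Choose $u_0\in[0,1)$ with $\psi\le0$ on $(0,u_0)$ and $\psi>0$ on $(u_0,1]$. Let $u_1=(1+u_0)/2$, and let $z=w(u_0+)$. We split
\begin{equation}\label{split}
\int\psi\,(S-S_v)=\int\psi\,(S-S_z)+g(z),\qquad g(z)=\int\psi\,(S_z-S_v).
\end{equation}
The first integrand on the right is pointwise nonnegative, since $w$ is monotone.

\emph{The second term.} We regard $g$ as a continuous function on $[0,\infty)$ with $g(v)=0$. For $z>0$ let $\chi(u)=((v+u)/(z+u))^{1-2/d}$. Then
$$g'(z)=\chi(u_0)H+\frac2d\int_0^1\psi(u)(v+u)^{2/d-1}\big(\chi(u)-\chi(u_0)\big)\,du$$
and
$$\chi'(u)=\left(1-\frac2d\right)(z-v)(v+u)^{-2/d}(z+u)^{2/d-2}.$$
It follows that the integrand in $g'(z)$ is everywhere zero or of the sign of $z-v$. The same is true of $\chi(u_0)H$, because $H\ne0$ forces $H>0$ and $v=0<z$. If $|z-v|\le1$, then $|\chi'|\ge c|z-v|$, and integrating over $[u_1,1]$ alone gives $|g'(z)|\ge c|z-v|$. Hence
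$$g(z)\ge c\min\{1,|z-v|\}^2\qquad\mbox{for all }z\ge0.$$
This proves the lemma when $|z-v|\ge\eta/4$.

\emph{The first term.} Suppose that $|z-v|<\eta/4$. Since $u+w(u)$ is increasing, one of two cases occurs.

In the first case, $u+w(u)>v+1$ on $(1-\eta/2,1)$. Monotonicity of $w$ gives $w\ge v+\eta/2\ge z+\eta/4$ on this interval, so $S-S_z\ge c\eta$ there. The part of the interval to the right of $u_1$ has length at least $c\eta$, and on it $\psi\ge\psi(u_1)>0$. The first term in \eqref{split} is thus at least $c\eta^2$.

In the second case, $u+w(u)<v$ on $(0,\eta/2)$. Then $w\le v-\eta/2\le z-\eta/4$ on this interval, so $S-S_z\le-c\eta$ there. Also $v>0$, hence $H=0$, hence $\psi(0)<0$. So $\psi\le\psi(0)/2$ on a fixed neighborhood of $0$, and the first term is again at least $c\eta^2$.
\end{proof}

\subsection{The Optimal Shell.}
We have $\partial_vS_v=\partial_uS_v=\frac2d(v+u)^{2/d-1}$. By the fundamental theorem of calculus, the number $H$ that Lemma \ref{onedim} attaches to $\psi_v$ is therefore the quantity $H(v)$ in \eqref{H}. Differentiating under the integral gives
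$$\frac{d}{dv}V(\mu_v)=2\int\psi_v\,\partial_vS_v=2H(v).$$
This includes the right derivative at $v=0$, since \eqref{Ks} provides the integrable majorant $u^{2/d-1}(u')^{-1/d}$.

Call $v$ \emph{stationary} if $H(v)=0$, or if $v=0$ and $H(0)\ge0$. By \eqref{sphere}, $V(\mu_v)\ge(2-M(1)^2)v^{2/d}\to\infty$ as $v\to\infty$. So $v\mapsto V(\mu_v)$ attains its minimum, and a stationary $v$ exists.

Let $v$ be any stationary value, and let $\mu$ be admissible with mean zero. Combining \eqref{average}, \eqref{linear} and Lemma \ref{onedim}, we get
$$V(\mu)\ge V(\bar\mu)\ge V(\mu_v)+2c\,\mu(\R^d\setminus A_v)^2 .$$
In particular $V(\mu_{v'})>V(\mu_v)$ for all $v'\ne v$, so there is exactly one stationary value $v_d$. This proves \eqref{stable} for $d\ge3$. It also shows that $v_d=0$ if and only if $H(0)\ge0$, and that otherwise $v_d$ is the only positive zero of $H$.

\subsection{The Critical Dimension.}
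Let $Y$ be uniform in $B$, and let $\beta_d=\E\|\mathbf e-Y\|$. In polar coordinates centered at $\mathbf e$, the ball is $\{r\le2\cos\varphi\}$. For $d\ge2$ this gives
$$\beta_d=\frac{2d}{d+1}\cdot\frac{\int_0^{\pi/2}\cos^{d+1}\varphi\,\sin^{d-2}\varphi\,d\varphi}{\int_0^{\pi/2}\cos^{d}\varphi\,\sin^{d-2}\varphi\,d\varphi}=\frac{d}{d+1}\,\gamma_d,$$
where
$$\gamma_d=\frac2d\,Q(d/2)\,Q(d),\qquad Q(x)=\frac{\Gamma(x+1)}{\Gamma(x+1/2)}.$$
Conditioning on the larger of the norms of two uniform points yields the classical formula $m(\mu_0)=\frac{2d}{2d+1}\beta_d$. Since $\E\|Y\|=d/(d+1)$, we obtain
\begin{equation}\label{H0}
1-H(0)=\frac{4d}{2d+1}\,\beta_d\left(\beta_d-\frac d{d+1}\right)=\frac{4d^3}{(2d+1)(d+1)^2}\left(\gamma_d^2-\gamma_d\right).
\end{equation}
The first three cases are explicit.
\begin{enumerate}
\item For $d=3$ we have $\beta_3=6/5$, and \eqref{H0} equals $162/175<1$.
\item For $d=4$ we have $1<\beta_4=2048/(525\pi)<5/4$, and \eqref{H0} is less than $\frac{16}9\cdot\frac54\cdot\frac9{20}=1$.
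\item For $d=5$ we have $\beta_5=80/63$, and \eqref{H0} equals $4000/3969>1$.
\end{enumerate}
For $d\ge6$ we use the known bound $Q(x)^2>x+1/4$. (The ratio $Q(x)^2/(x+1/4)$ tends to $1$, and it decreases under $x\mapsto x+1$ because $(x+1)^2(x+\frac14)=(x+\frac12)^2(x+\frac54)-\frac1{16}$.) The bound gives $\gamma_d^2>2+3/(2d)$. As $\gamma\le\gamma^2/3+3/4$ for all real $\gamma$, we get $\gamma_d^2-\gamma_d>7/12+1/d$. Therefore
$$1-H(0)>\frac{7d^3+12d^2}{6d^3+15d^2+12d+3}>1,$$
since $d^3-3d^2-12d-3>0$ for $d\ge6$. Hence $v_3=v_4=0$, and $v_d>0$ for all $d\ge5$.\\

\textit{Remark.} The same method applies to $\Var(D^2)$. If $\mu$ has mean zero and finite fourth moment, and $S$ is the profile of $\bar\mu$, then
\begin{equation}\label{quartic}
\Var(D^2)=2\,\Var\|X\|^2+4\,\big\|\E XX^T\big\|_{HS}^2\ \ge\ 2\,\Var S(U)+\frac4d\Big(\int S\Big)^2,
\end{equation}
with equality for radial $\mu$. The right side is convex in $S$. Its derivative at $S_0$ is $2\psi$ with $\psi=2S_0-(2-4/d)\int S_0$, and for this $\psi$ one finds $H=(6-d)/(d+2)$. By Lemma \ref{onedim} the ball is optimal for $3\le d\le6$. For $d\ge7$, opening a small cavity lowers $\Var(D^2)$.

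\subsection{Dimensions One and Two.}
Here the proof of Lemma \ref{concave} is not available. Instead we show that a good competitor has mean distance less than $1$.

A real random variable $\xi$ with quantile function $q$, and an independent copy $\xi'$, satisfy $\E|\xi-\xi'|=2\int_0^1(2u-1)(q(u)-\E\xi)\,du$. The Cauchy-Schwarz inequality gives Plackett's bound
$$(\E|\xi-\xi'|)^2\le\frac23\,\E|\xi-\xi'|^2 .$$
Writing $m=m(\mu)$, we conclude that $V(\mu)\ge m^2/2$ for $d=1$. For $d=2$ we apply the bound to all projections and average, using $\E|\theta\cdot x|=2\|x\|/\pi$ and $\E(\theta\cdot x)^2=\|x\|^2/2$. This gives $V(\mu)\ge(12/\pi^2-1)m^2$, as in \cite{blrs}. On the other hand,
$$V(\mu_0)=\frac29\quad(d=1),\qquad V(\mu_0)=1-\left(\frac{128}{45\pi}\right)^2<0.181\quad(d=2).$$
Since $(12/\pi^2-1)\cdot0.95^2>0.194$, in both dimensions $m\ge0.95$ implies $V(\mu)\ge V(\mu_0)+0.01$. This gives \eqref{stable} for such $\mu$.

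Now let $m<0.95$, and put $\phi(x)=\int(\|x-y\|-m)^2\,d\mu_0(y)$. The Laplacian of $\int\|x-y\|\,d\mu_0(y)$ is at most $d$. Indeed, for $d=1$ it is the indicator function of $B$. For $d=2$ it is $\int\|x-y\|^{-1}d\mu_0(y)$, which is largest at $x=0$, where it equals $2$. Thus $\Delta\phi\ge2d(1-m)\ge d/10$. By \eqref{div}, $\phi(x)-\|x\|^2/20$ is radially nondecreasing.

The measure $\nu=\mu-\mu_0$ has mass zero and mean zero, so $\iint(\|x-y\|-m)^2d\nu\,d\nu\ge0$ by \eqref{negative}. Also $\int\phi\,d\mu_0\ge V(\mu_0)$. Expanding $V(\mu)=\iint(\|x-y\|-m)^2d\mu\,d\mu$ and using $\nu\le0$ on $B$, we find
$$V(\mu)-V(\mu_0)\ge2\int(\phi-\phi(\mathbf e))\,d\nu\ge\frac1{10}\int_{\|x\|>1}(\|x\|^d-1)\,d\mu\ge\frac1{20}\,\mu(\R^d\setminus B)^2 .$$
The last step holds because $\|X\|^d$ has density at most $1$. This proves \eqref{stable} with $v_1=v_2=0$.

\subsection{Large Dimensions.}
Let $v$ range over a compact subset of $(0,\infty)$; all error terms are uniform in $v$. Two independent samples of $\mu_v$ can be written as $R\theta$ and $R'\theta'$, where $R=e^{L/d}$ and $L=\log(v+U)$. With $D_0=\|\theta-\theta'\|$ we have $D^2=RR'D_0^2+(R-R')^2$. Hence
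$$0\le D-\sqrt{RR'}\,D_0\le\frac{(R-R')^2}{\sqrt{RR'}\,D_0}.$$
For $d\ge4$ the function $\|x\|^{-2}$ is superharmonic, so $\E D_0^{-2}\le1$. The difference above is therefore $\mathcal O(d^{-2})$ in $L^2$.

The variable $\xi=\theta\cdot\theta'$ is symmetric, with $\E\xi^2=1/d$ and $\E\xi^4=\mathcal O(d^{-2})$. Expanding $D_0=\sqrt{2-2\xi}$ gives $\sigma_d^2:=\Var D_0=1/(2d)+\mathcal O(d^{-2})$. By independence,
\begin{align*}
\Var\big(\sqrt{RR'}\,D_0\big)&=\sigma_d^2\,(\E R)^2+(2-\sigma_d^2)\,\Var\sqrt{RR'}\\
&=\sigma_d^2+\frac{\E L+\Var L}{d^2}+\mathcal O(d^{-3}).
\end{align*}
The corresponding standard deviation is $\mathcal O(d^{-1/2})$, and so
$$V(\mu_v)=\sigma_d^2+\frac{G(v)}{d^2}+\mathcal O(d^{-5/2}),\qquad G(v)=\E L+\Var L .$$

Put $\tau=\log(1+1/v)$. Using $\frac{d}{dv}\E f(v+U)=f(v+1)-f(v)$ and $\E L=(v+1)\log(v+1)-v\log v-1$, we compute
$$G'(v)=\tau\,\big(3-(2v+1)\tau\big).$$
The function $(2v+1)\tau=\tau\coth(\tau/2)$ decreases strictly from $\infty$ to $2$ as $v$ increases. So $G$ has a strict minimum at $v_\infty$. Consequently, any given neighborhood of $v_\infty$ contains a local minimum of $v\mapsto V(\mu_v)$ once $d$ is large. That point is stationary, and by \S 3.4 it equals $v_d$. Thus $v_d\to v_\infty$ and $V(\mu_{v_d})\sim1/(2d)$. Since $|B|^{2/d}\sim2\pi e/d$, we get $c_d\to1/(4\pi e)$. This completes the proof of Theorem \ref{main}. \qed

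\section{Convex Bodies and t-SNE: Proofs of Theorems \ref{convex} and \ref{tsne}}
\subsection{Convex Bodies.}
Let $\mu$ be uniform on a convex body $\Omega$ with barycenter $0$. In polar coordinates, $\|X\|$ has the law of $\varrho\,U^{1/d}$, where $\varrho$ is the radial function of $\Omega$ in the direction of $X$, and $U$ is uniform on $(0,1)$ and independent of $\varrho$. So $\bar\mu$ is the law of $\varrho Z$, with $Z$ uniform in $B$ and independent of $\varrho$.

By Archimedes' theorem we may write $Z=\Pi\Theta$, where $\Theta$ is uniform on the unit sphere of $\R^{d+2}$ and $\Pi$ is the projection onto $\R^d$. Every rotation invariant random vector $W$ in $\R^{d+2}$ satisfies
$$\E\|\Pi W\|^j=\E\|Z\|^j\cdot\E\|W\|^j,\qquad j=1,2.$$
We apply this to the difference of two independent copies of $\varrho\Theta$. It shows that the ratio $(\E D)^2/\E D^2$ for $\bar\mu$ is a dimensional constant times the same ratio for $\varrho\Theta$.

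By \eqref{sphere} in dimension $d+2\ge3$, the latter ratio is largest when $\varrho$ is constant, which is the case of a ball. By \eqref{average}, the ratio for $\mu$ is strictly smaller than the ratio for $\bar\mu$ unless $\mu=\bar\mu$, that is, unless $\Omega$ is a ball. This proves the first assertion. The second follows because the ball also minimizes $\E D^2=2\E\|X\|^2$ at fixed volume. \qed

\subsection{Small Scales.}
We rescale by $R$ and write $\varepsilon=R^2$. The competitors are now the admissible measures on $\R^2$, and the functional is
$$I_\varepsilon(\mu)=\log\E(1+\varepsilon D^2)^{-1}+\E\log(1+\varepsilon D^2).$$
For $s,q\ge0$ define
$$W_{\varepsilon,s}(q)=\frac2{\varepsilon^2}\left(\frac{1+\varepsilon s}{1+\varepsilon q}-1-\log\frac{1+\varepsilon s}{1+\varepsilon q}\right)=\int_s^q\frac{2(t-s)}{(1+\varepsilon t)^2}\,dt\ \ge\ 0 .$$
Minimizing in $s$ gives
\begin{equation}\label{dual}
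\frac2{\varepsilon^2}\,I_\varepsilon(\mu)=\min_{s\ge0}\ \E\,W_{\varepsilon,s}(D^2),
\end{equation}
and the minimum is attained when $(1+\varepsilon s)^{-1}=\E(1+\varepsilon D^2)^{-1}$. For bounded $s$ and $q$ we have $W_{\varepsilon,s}(q)=(q-s)^2+\mathcal O(\varepsilon)$.

In the plane, \eqref{quartic} reads $\Var(D^2)\ge2\E\|X\|^4$ for $\mu$ with mean zero, with equality for radial $\mu$. Among admissible measures, the right side is at least $2/3$, with equality only for $\mu_0$. In particular, $I_\varepsilon(\mu_0)=\varepsilon^2/3+\mathcal O(\varepsilon^3)$.

Suppose that the first assertion of Theorem \ref{tsne} fails. Then there are $\varepsilon_n\to0$ and admissible measures $\rho_n$, none of them a translate of $\mu_0$, with $I_{\varepsilon_n}(\rho_n)\le I_{\varepsilon_n}(\mu_0)$. Let $s_n$ attain the minimum in \eqref{dual} for $\rho_n$, and put
$$W_n=W_{\varepsilon_n,s_n},\qquad\langle\sigma,\sigma'\rangle=\iint W_n(\|x-y\|^2)\,d\sigma(x)\,d\sigma'(y).$$
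By \eqref{dual},
\begin{equation}\label{compare}
\langle\rho_n,\rho_n\rangle\le\langle\mu_0,\mu_0\rangle\qquad\mbox{and}\qquad\langle\rho_n,\rho_n\rangle\le\frac23+o(1).
\end{equation}
We pass to subsequences freely, and write $D_n$ for the distance of two independent samples of $\rho_n$.

\subsubsection{Convergence to the disk.}
Suppose that $s_n\to\infty$. If $0<\delta<1$ and $|q-s_n|\ge\delta s_n$, then
$$W_n(q)\ge\frac{\delta^2s_n^2}{(1+2\varepsilon_ns_n)^2}\to\infty .$$
By \eqref{compare}, $D_n^2/s_n\to1$ in probability. Sampling four points and rescaling, we obtain in the limit four points in the plane at mutual distance $1$, which is impossible.

So we may assume that $s_n\to s<\infty$. Then $W_n(q)\to(q-s)^2$ locally in $C^1$. Since $W_n$ is increasing on $(s_n,\infty)$, \eqref{compare} shows that $(D_n)$ is tight. Hence $(\rho_n)$ is tight after translations, and we may assume that it converges weakly. The limit is admissible and satisfies $\E(D^2-s)^2\le2/3$. By the preceding discussion it is a translate of $\mu_0$, and $s=1$. After a further translation, $\rho_n\to\mu_0$.

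Let $N$ be the disk of radius $6$ about the origin. The barycenter of $\rho_n|_N$ tends to $0$. We translate $\rho_n$ and $N$ together so that this barycenter is exactly $0$. For large $n$ we then have $5B\subset N\subset7B$, and still $\rho_n\to\mu_0$. Put
$$\eta=\rho_n(\R^2\setminus B),\qquad b=\rho_n(\R^2\setminus N).$$
Then $0\le b\le\eta$ and $\eta\to0$. Also $\eta>0$, because $\rho_n\ne\mu_0$.

\subsubsection{The expansion.}
Decompose $\rho_n-\mu_0=\nu+\beta$, where $\nu=\rho_n|_N-\mu_0$ and $\beta=\rho_n|_{\R^2\setminus N}$. The measure $\nu$ has mass $-b$ and first moment zero. Its negative part $\nu_-$ lives on $B$ and has mass $\eta$. Its positive part $\nu_+$ lives on $N\setminus B$ and has mass $\eta-b$.

Let $\phi(x)=\int W_n(\|x-y\|^2)\,d\mu_0(y)$. Since $W_n$ grows logarithmically and $\langle\rho_n,\rho_n\rangle<\infty$, all integrals below are finite. Using \eqref{compare} and $W_n\ge0$, we get
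\begin{equation}\label{expand}
0\ \ge\ 2\int(\phi-\phi(\mathbf e))\,d\nu\ +\ \langle\nu,\nu\rangle\ +\ 2\left(\int(\phi-\phi(\mathbf e))\,d\beta-\langle\nu_-,\beta\rangle\right).
\end{equation}
We estimate the three terms for large $n$. The constants $C$ are absolute.

\emph{The first term.} The radial function $\phi$ converges in $C^1(7B)$ to
$$\int(\|x-y\|^2-1)^2\,d\mu_0(y)=\|x\|^4+\frac13 .$$
Hence $\phi\le\phi(\mathbf e)$ on $B$, and $\phi(x)-\phi(\mathbf e)\ge\|x\|^2-1$ on $7B\setminus B$. By the density bound, the first term is at least $2\int(\|x\|^2-1)\,d\nu_+\ge(\eta-b)^2$.

\emph{The second term.} Replacing the kernel by $(\|x-y\|^2-1)^2$ changes $\langle\nu,\nu\rangle$ by $o(\eta^2)$. This polynomial is the sum of the positive semidefinite kernel $2\|x\|^2\|y\|^2+4(x\cdot y)^2$ and of monomials that have degree at most one in $x$ or degree at most one in $y$. Since $\nu$ has mass $-b$ and first moment zero, each such monomial contributes $\mathcal O(\eta b)$. Thus $\langle\nu,\nu\rangle\ge-C\eta b-o(\eta^2)$.

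\emph{The third term.} For $q\ge16$ and $s_n\le2$, the integral formula for $W_n$ gives
$$W_n(q)\ge\frac{q^2}{4(1+\varepsilon_nq)^2},\qquad W_n(9q/4)-W_n(q)\le\frac{(9q/4)^2}{(1+\varepsilon_nq)^2}.$$
So $W_n(9q/4)\le CW_n(q)$. If $\|x\|\ge5$ and $y\in B$, then $\|x-y\|^2\in[q,9q/4]$ with $q=(\|x\|-1)^2\ge16$. It follows that $W_n(\|x-y\|^2)\le C\phi(x)$, and therefore $\langle\nu_-,\beta\rangle\le C\eta\int\phi\,d\beta$. For such $x$ we also have $\phi(x)\ge W_n(16)\to225$, whereas $\phi(\mathbf e)\to4/3$. The third term is thus at least $b$.

Altogether, \eqref{expand} becomes
$$0\ge(1-o(1))\,\eta^2+(1-C\eta)\,b .$$
This is impossible for large $n$, because $\eta>0$ and $\eta\to0$.

\subsection{Large Scales.}
Let $\mu$ be the uniform distribution on $B$ or the standard Gaussian on $\R^2$, and let $\rho$ be its density. Both measures are admissible. The density of $X-Y$ is bounded and continuous, and its value at the origin is $\int\rho^2$. As $\varepsilon\to\infty$ we therefore have
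$$\E(1+\varepsilon D^2)^{-1}\sim\frac{\pi\log\varepsilon}{\varepsilon}\int\rho^2,\qquad\E\log(1+\varepsilon D^2)=\log\varepsilon+\E\log D^2+o(1).$$
(A repulsive term of this kind also appears in the continuum limit of \cite{chmp}.) Hence
$$I_\varepsilon(\mu)=\log\log\varepsilon+\log\left(\pi\int\rho^2\right)+\E\log D^2+o(1).$$

For the disk, $\pi\int\rho^2=1$. Since $\E\log\|x-Y\|^2=\|x\|^2-1$ for $x\in B$, we have $\E\log D^2=-1/2$. For the Gaussian, $\pi\int\rho^2=1/4$ and $D^2/4$ is a standard exponential variable, so $\E\log D^2=\log4-\gamma$, where $\gamma=0.577\ldots$ is Euler's constant. As $\gamma>1/2$, the Gaussian has strictly smaller energy for all large $\varepsilon$. This completes the proof of Theorem \ref{tsne}. \qed

\section{Numerical Values}
The table evaluates the closed formulas for the ball. For $d\le4$ the middle row is the sharp constant $c_d$. For $d=5$ it is the sharp constant among convex bodies, and $c_5$ is strictly smaller. The last row shows that the ball loses only narrowly in dimension five.

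\begin{center}
\begin{tabular}{c|ccccc}
$d$ & 1 & 2 & 3 & 4 & 5\\ \hline
$m(\mu_0)$ & 0.6667 & 0.9054 & 1.0286 & 1.1037 & 1.1544\\
$V(\mu_0)\,|B|^{-2/d}$ & 0.0556 & 0.0574 & 0.0547 & 0.0518 & 0.0494\\
$H(0)$ & 0.333 & 0.158 & 0.074 & 0.025 & $-0.008$
\end{tabular}
\end{center}

\begin{thebibliography}{99}
\bibitem{blaschke} W. Blaschke, Eine isoperimetrische Eigenschaft des Kreises, Math. Z. 1 (1918), 52--57.
\bibitem{bgtz} G. Bonnet, A. Gusakova, C. Th\"ale and D. Zaporozhets, Sharp inequalities for the mean distance of random points in convex bodies, arXiv:2010.03351.
\bibitem{blrs} A. Buja, B. F. Logan, J. A. Reeds and L. A. Shepp, Inequalities and positive-definite functions arising from a problem in multidimensional scaling, Ann. Statist. 22 (1994), 406--438.
\bibitem{bct} A. Burchard, R. Choksi and I. Topaloglu, Nonlocal shape optimization via interactions of attractive and repulsive potentials, arXiv:1512.07282.
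\bibitem{chmp} J. Calder, Z. Huang, R. Murray and A. Pickarski, On the continuum limit of t-SNE for data visualization, arXiv:2604.12041.
\bibitem{cpt} D. Carazzato, A. Pratelli and I. Topaloglu, On the existence of minimizing sets for a weakly repulsive nonlocal energy, Pure Appl. Anal. 6 (2024).
\bibitem{dlm} C. Davies, T. Lim and R. J. McCann, Classifying minimum energy states for interacting particles: spherical shells, arXiv:2107.11718.
\bibitem{dyy} M. G. Delgadino, X. Yan and Y. Yao, Uniqueness and nonuniqueness of steady states of aggregation-diffusion equations, Comm. Pure Appl. Math. 75 (2022), 3--59.
\bibitem{fl} R. L. Frank and E. H. Lieb, A `liquid-solid' phase transition in a simple model for swarming, based on the `no flat-spots' theorem for subharmonic functions, arXiv:1607.07971.
\bibitem{fm} R. L. Frank and R. W. Matzke, Minimizers for an aggregation model with attractive-repulsive interaction, arXiv:2307.13769.
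\bibitem{lopes} O. Lopes, Uniqueness and radial symmetry of minimizers for a nonlocal variational problem, Commun. Pure Appl. Anal. 18 (2019), 2265--2282.
\bibitem{mccann} R. J. McCann, A convexity principle for interacting gases, Adv. Math. 128 (1997), 153--179.
\bibitem{pfiefer} R. E. Pfiefer, Maximum and minimum sets for some geometric mean values, J. Theoret. Probab. 3 (1990), 169--179.
\bibitem{plackett} R. L. Plackett, Limits of the ratio of mean range to standard deviation, Biometrika 34 (1947), 120--122.
\bibitem{zs} Y. Zhang and S. Steinerberger, t-SNE, forceful colorings and mean field limits, arXiv:2102.13009.
\end{thebibliography}

\end{document}
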